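# Transition Matching, One Step at a Time: A Short Proof of the Flow Matching Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference Transition Matching (DTM) generates samples by moving along randomly drawn velocities, whereas flow matching moves along their mean. Shaul, Singer, Gat and Lipman proved that many small DTM steps amount to one Euler step of flow matching, by estimating the correlation between every two steps. This paper gives a proof that estimates no correlations. The error accumulated by the sampler is a function of its current state, so one bias–variance inequality carries an error bound from each step to the next. The argument takes a few lines and uses no martingales, filtrations or Grönwall inequality. It covers the general Markov chain theorem as well as DTM started at any state and any time before the last. For $k$ steps of size $h$, it also improves the mean-square error in the average velocity from $O(1/k+kh)$ to $O(1/k+(kh)^2)$, which is optimal under the general assumptions.

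## 1 Introduction

Flow matching (FM) transports noise to data along a deterministic velocity field, the conditional mean of the difference between a data sample and a noise sample (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023). More recent models learn the whole conditional distribution of this difference and draw from it at every step (Zhang et al., 2025; Shaul et al., 2025). Shaul et al. call their model Difference Transition Matching (DTM), and their main theorem links it to FM. Over a short time window containing many steps, the average velocity of DTM converges in mean square to the FM velocity.

Their proof expands the squared error as a double sum over pairs of steps. It then derives one estimate for the mean of each velocity and a second for the correlation of each pair, and checks that the leading terms cancel.

This paper replaces that computation with two observations:

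(i) *The error is a function of the state.* Once the current state is given, only the next velocity is random. The next squared error therefore splits into a squared bias and a variance, and induction finishes the proof.

(ii) *A DTM step is a convex combination* of the current state and a data point. The sampler stays in a fixed ball, where its velocities are bounded and its mean velocity is Lipschitz.

The paper contributes:

1. A short, self-contained proof of Theorems 1 and 2 of Shaul et al. (2025), including the verification for DTM.
2. An explicit error bound of optimal order, valid for every finite number of steps.
3. Weaker hypotheses, which involve only the joint laws of consecutive states.

## 2 Transition Matching, one step at a time

This section sets up the problem and explains the argument. The formal statements and complete proofs are in Appendix A.

### 2.1 General framework

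**Notation** We write $|x|$ for the Euclidean norm on $\mathbb R^d$ and $\|A\|_2=(\mathbb E|A|^2)^{1/2}$ for the $L^2$ norm of a random vector. Time runs over $[0,1]$, so a sampler with $T$ steps has step size $h=1/T$.

**The sampler** Let $Z_0\sim\mathcal N(0,I)$ be noise and let $Z_1\sim p_1$ be an independent data sample. The linear process and the FM velocity are

$$
Z_s=(1-s)Z_0+sZ_1,\qquad u_s(y)=\mathbb E[Z_1-Z_0\mid Z_s=y].
$$

At state $X_s=y$, optimally trained DTM draws a fresh velocity $Y_s$ from the law of $Z_1-Z_0$ given $Z_s=y$, and sets

$$
X_{s+h}=X_s+hY_s .
$$

**Problem definition** Start the sampler at $X_t=x$ and run it for $k$ steps. One Euler step of FM over the same window ends at $x+kh\,v$, where $v=u_t(x)$. The task is to show that the two endpoints differ by $o(kh)$ in $L^2$ when $k\to\infty$ and $kh\to0$.

### 2.2 The one-step argument

**Error as a function of the state** After $\ell$ steps, the deviation from the Euler line, in units of $h$, is

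$$
S_\ell=\frac{X_{t+\ell h}-x}{h}-\ell v .
$$

It is a sum of $\ell$ dependent terms, but it can be read off from $X_{t+\ell h}$ alone. The dependence among those terms will therefore play no role.

**Bias and variance** For a fixed vector $a$ and a square-integrable random vector $Y$, expanding the square gives

$$
\mathbb E|a+Y|^2=|a+\mathbb EY|^2+\mathbb E|Y|^2-|\mathbb EY|^2\;\le\;|a+\mathbb EY|^2+\mathbb E|Y|^2. \tag{1}
$$

We apply (1) conditionally on the current state, with $a=S_\ell-v$. The bias of a step, which is $O(kh)$, adds to the error. Its variance, which is $O(1)$, adds only to the squared error. This yields the following result.

**Theorem 1 (informal).** *For bounded data and $t<1$, optimally trained DTM started at $X_t=x$ satisfies*

$$
X_{t+kh}=x+kh\Big(\mathbb E[Z_1-Z_0\mid Z_t=x]+O\big(k^{-1/2}+kh\big)\Big)
$$

*as $kh\to0$, with the remainder measured in $L^2$.*

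The precise versions are Theorem 2, for general chains, and Corollary 3, for DTM.

## 3 Related work

**Transition matching** The limit theorem is due to Shaul et al. (2025, Theorem 1 and Appendix C), and theirs is the only earlier proof of this statement known to us. We keep their division into a general theorem and a DTM case, their bounded-data assumption, their bound on how far the mean velocity moves, and their use of Bayes' formula. We remove the double sum, the estimates of means and pairwise correlations, and the final cancellation. Convexity replaces their norm recursion and moment computation for DTM. An equivalent sampler appears in Zhang et al. (2025), who show that it has the marginals of the linear process. Kim et al. (2026) quote the limit theorem and compare DTM with FM at finite step counts, for Gaussian and Gaussian-mixture targets.

**Tracking the Euler scheme** The closest later result we know is by Dolga et al. (2026, Lemma 4, as summarized in their Section 3.3). For a finite training set and away from the final time, they bound the mean-square distance between the posterior-sampling chain and the multi-step Euler sampler by $O(h)$. They too write a step as a convex combination, and use that the sampling noise is centered with variance $O(h^2)$. Their result concerns long horizons. After division by $(kh)^2$, an $O(h)$ bound vanishes only if $k^2h\to\infty$, whereas the theorem considered here allows any $k\to\infty$ with $kh\to0$, and general chains.

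**Stochastic approximation and fluid limits** One-step recursions for a mean-square error are a classical tool (Robbins and Monro, 1951). So is the principle that local biases accumulate linearly and local fluctuations in squares (Milstein, 1987). Our proof applies these ideas, and we claim no novelty for them. The usual route from a Markov chain to an ODE subtracts the accumulated drift, shows that the remainder is a martingale, and estimates the two processes separately (Kurtz, 1970; Darling and Norris, 2008). That route can also be adapted to give our bound for Markov chains. It rests on conditioning on the entire past, which makes the noise at different steps orthogonal. The proof here needs neither the auxiliary processes nor this orthogonality, and it remains valid when orthogonality fails.

## 4 Examples

None of these examples is used in the proof. They refer to the notation of Appendix A. In the first two, $d=1$, $t=x=0$, and $\xi_0,\xi_1,\dots$ are independent fair signs.

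**Optimality of the rate** Let $Y_{\ell h}=\ell h+\xi_\ell$, with $kh\le1$. Then $f_s(y)=s$, and the assumptions hold with $L=1$ and $C=\sqrt2$. The mean-square error of the average velocity is exactly

$$
\frac1k+\frac{(k-1)^2h^2}{4}.
$$

Neither term in Theorem 2 can therefore be improved in order.

**Correlated steps** Take three steps with $Y_0=\xi_0$, $Y_h=\xi_1$ and $Y_{2h}=(\xi_0-\xi_1)/2$. Swapping $\xi_0$ and $\xi_1$ fixes $X_{2h}$ and negates $Y_{2h}$, so all three velocities have conditional mean zero given the current state. Theorem 2 applies to this non-Markov process with $L=0$ and $C=1$. Yet $\mathbb E[Y_0Y_{2h}]=1/2$, while both the correlation estimate and martingale orthogonality would make this quantity zero. So our proof does not use either of them implicitly.

**Independent tokens** The DTM architecture of Shaul et al. samples the tokens of $Y_s$ independently. Suppose each token has its exact posterior marginal. The mean velocity is then still $u_s$, and the point $W_s$ in Appendix A.1 lies in the cube $[-R,R]^d$. The same proof applies, with this cube as $K$ and $C=2R\sqrt d/(1-\tau)$.

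## 5 Conclusions

The convergence of DTM to an Euler step of flow matching follows from one bias–variance inequality, applied to one transition at a time. The argument is shorter than the correlation computation, assumes less, and gives the optimal rate for general chains. Like the original theorem, it concerns short time windows and an exactly trained model, and does not address training error.

## Appendix A: Convergence to the Euler step

Let $X_t=x,\ X_{t+h},\dots,X_{t+kh}$ be random vectors with values in a set $K\subseteq\mathbb R^d$, where $x$ is deterministic. For $s\in\{t,t+h,\dots,t+(k-1)h\}$, write

$$
Y_s=\frac{X_{s+h}-X_s}{h},\qquad f_s(y)=\mathbb E[Y_s\mid X_s=y].
$$

Suppose there are constants $L,C\ge0$ such that, for each of these $s$:

1. $|f_s(y)-f_t(x)|\le L\,(s-t+|y-x|)$ for all $y\in K$.
2. $\|Y_s\|_2\le C$.

**Theorem 2.** *Under assumptions 1 and 2,*

$$
\left\|\frac{X_{t+kh}-x}{kh}-f_t(x)\right\|_2\le\frac{C}{\sqrt k}+L(1+C)\,kh .
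$$

*In particular, if $L$ and $C$ do not depend on $h$, the left side tends to zero as $k\to\infty$ and $kh\to0$.*

*Proof.* Put $v=f_t(x)$, $\varepsilon=L(1+C)kh$ and $S_\ell=(X_{t+\ell h}-x)/h-\ell v$. We show by induction that

$$
\|S_\ell\|_2\le \ell\varepsilon+C\sqrt\ell,\qquad 0\le \ell\le k. \tag{2}
$$

The theorem is the case $\ell=k$, divided by $k$. The case $\ell=0$ holds because $S_0=0$.

Suppose (2) holds for some $\ell<k$, and let $s=t+\ell h$. Assumption 2 and the triangle inequality give $\|X_s-x\|_2\le Ckh$. Assumption 1 then gives $\|f_s(X_s)-v\|_2\le\varepsilon$.

Now $S_{\ell+1}=(S_\ell-v)+Y_s$, and $S_\ell$ is a function of $X_s$. Applying (1) conditionally on $X_s$ and taking expectations,

$$
\begin{aligned}
\|S_{\ell+1}\|_2^2
&\le\|S_\ell+f_s(X_s)-v\|_2^2+C^2\\
&\le\big((\ell+1)\varepsilon+C\sqrt\ell\,\big)^2+C^2\\
&\le\big((\ell+1)\varepsilon+C\sqrt{\ell+1}\,\big)^2 .
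\end{aligned}
$$

The second line uses the triangle inequality and (2). In the third, only the cross term of the square has increased. This is (2) for $\ell+1$. $\qquad\blacksquare$

Conditioning a Markov chain on its initial state leaves its transition kernels, and hence $f_s$, unchanged. Theorem 2 of Shaul et al. (2025) is therefore the case $t=0$ and $K=\mathbb R^d$, with $L=c_L$ and $C=\sqrt{c(x)}$ in their notation.

### A.1 Application to DTM

**Corollary 3.** *Assume $|Z_1|\le r$ almost surely, and fix $x\in\mathbb R^d$ and $0\le t<\tau<1$. There are constants $L,C$, independent of $h$ and $k$, such that optimally trained DTM started at $X_t=x$ satisfies*

$$
\left\|\frac{X_{t+kh}-x}{kh}-u_t(x)\right\|_2\le\frac{C}{\sqrt k}+L(1+C)\,kh
\qquad\text{whenever } t+kh\le\tau .
$$

*Proof.* Let $K$ be the closed ball of radius $R=\max(r,|x|)$ about the origin. Since $Z_1-Z_0=(Z_1-Z_s)/(1-s)$, a DTM step from state $y$ draws a point $W_s\in K$ from the law of $Z_1$ given $Z_s=y$, and sets

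$$
Y_s=\frac{W_s-X_s}{1-s},\qquad
X_{s+h}=\Big(1-\frac{h}{1-s}\Big)X_s+\frac{h}{1-s}\,W_s .
$$

As $h\le1-s$, this is a convex combination, so the chain stays in $K$. Assumption 2 follows with $C=2R/(1-\tau)$.

By Bayes' formula,

$$
f_s(y)=u_s(y)=\frac{\int (z-y)\,w(s,y,z)\,p_1(\mathrm dz)}{(1-s)\int w(s,y,z)\,p_1(\mathrm dz)},
\qquad w(s,y,z)=\exp\Big(-\frac{|y-sz|^2}{2(1-s)^2}\Big).
$$

For $s<1$ the weight $w$ is positive and smooth. Since $p_1$ has compact support, we may differentiate under both integrals. Thus $u$ is continuously differentiable in $(s,y)$, and so it is Lipschitz on the compact convex set $[0,\tau]\times K$. This gives assumption 1, and Theorem 2 applies. $\qquad\blacksquare$

The restriction to $K$ in the last step is needed. Already for $p_1=\delta_0$, the field $u_s(y)=-y/(1-s)$ is not jointly Lipschitz on $[0,\tau]\times\mathbb R^d$.
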